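\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\g}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\uu}{\bm{u}}
\newcommand{\ww}{\bm{w}}
\newcommand{\ee}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bb}{\bm{b}}
\newcommand{\xin}{\bm{x}^{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the first-order complexity of minimizing the maximum generalized eigenvalue: accelerated methods and deterministic lower bounds}
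\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the number of first-order oracle calls that deterministic methods need in high dimension to minimize the maximum generalized eigenvalue of two affine symmetric-matrix-valued functions over a convex set. A call evaluates the two functions, their adjoints, and a projection. The assumption is local: a minimizer lies within distance $R$ of the starting point, and on the ball of radius $r$ around it the denominator is positive definite and the objective exceeds its minimum by at most $\Delta$. If these numbers are known and $\chi=R/r$, then error $\eps\Delta$ costs $\tilde\Theta(\chi^2/\eps)$ calls. The upper bound does not depend on the conditioning of the matrices. For the standard maximum eigenvalue the answer is $\tilde\Theta(\chi/\eps+\chi^2/\sqrt\eps)$, so the generalized problem is strictly harder in this model. We also obtain the complexity $\tilde\Theta(\chi^2/\eps)$ for linear semidefinite programs that have a strictly feasible ball at an unknown location.
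\end{abstract}

\section{Introduction}

Let $A,B:\R^m\to\Sn$ be affine and let $S\subset\R^m$ be closed and convex. This paper is about the cost of solving
\begin{equation}\label{p}
\underset{\x\in S}{\mathrm{Minimize}}\ \ f(\x):=\lambda_1(A(\x),B(\x))
\end{equation}
by first-order methods. Here $\lambda_1(X,Y)\ge\dots\ge\lambda_n(X,Y)$ are the roots of $\det(\lambda Y-X)$ for $Y\succ0$, and we put $f(\x)=+\infty$ unless $B(\x)\succ0$. The function $f$ is quasiconvex and in general nonsmooth. We call $B\equiv I$ the standard case.

\subsection{Motivating example}

If $-A(\x)$ and $B(\x)$ are the stiffness and mass matrices of a truss with bar areas $\x$, then \eqref{p} maximizes the fundamental frequency \cite{ak}. A first-order method assembles these matrices, works with their eigenpairs, and computes bar sensitivities.

With this application in mind, Nishioka, Toyoda, Tanaka and Kanno \cite{nttk} proved an $O(k^{-1/2})$ rate for a smoothing method, assuming that $S$ is compact and $B\succ0$ on $S$. The subgradient method has the same rate. They observed faster convergence with an accelerated variant and left its analysis open. The obstacle they identified is a coefficient, depending on $B$, in their substitute for the convexity inequality. Two questions follow. Can \eqref{p} be accelerated without assuming more than the subgradient method needs? And does a varying $B$ make the problem harder, or only the analysis?

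\subsection{Related work}

Interior-point methods for \eqref{p} are given in \cite{be,nn}. Among first-order methods, the normalized subgradient method needs the weakest assumption. Its error after $k$ steps is bounded by the growth of $f$ on a ball of radius $O(R/\sqrt k)$ around a minimizer at distance $R$ \cite{kiwiel,grimmer}. The conic perceptron has a guarantee of the same kind \cite{bfv}. These bounds do not depend on which matrices represent the problem.

The known faster methods use more. Nesterov's smoothing \cite{nesterov} gives the rate $O(1/k)$ in the standard case, with a constant proportional to the operator norm of the linear part of $A$. Bisection extends this to \eqref{p}, and the constant then also involves the least eigenvalue of $B$. Renegar \cite{renegar} obtains a geometric constant for hyperbolic programs by taking eigenvalues relative to a \emph{given} interior point. His bound depends on the radius of a feasible ball centered there. The smoothed perceptron \cite{sp} treats linear inequalities with normalized rows. Xiong and Freund \cite{xf} analyze a primal-dual method through the geometry of primal-dual level sets and the singular values of the constraint matrix.

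Lower bounds of order $1/k$ for methods that access a linear map through products are due to Nemirovsky \cite{nemirovsky}; see also \cite{ox}. They are stated in terms of operator norms and do not distinguish generalized from standard eigenvalues.

\subsection{Contribution}

We assume only that a minimizer lies within distance $R$ of the starting point, and that $f$ exceeds its minimum by at most $\Delta$ on the ball of radius $r$ around that minimizer. Put $\chi=R/r$. The subgradient method reaches error $\eps\Delta$ in $O(\chi^2/\eps^2)$ oracle calls. We prove the following bounds.

\begin{center}
\begin{tabular}{lll}
\toprule
Problem & Upper bound & Lower bound\\
\midrule
Generalized (Theorems \ref{t_gen}, \ref{t_low})
& $O\Big(\dfrac{\chi^2}{\eps}\sqrt{\log(n+1)}\Big)$
& $\Omega\Big(\dfrac{\chi^2}{\eps\log^2\chi}\Big)$\\[3mm]
Standard (Theorems \ref{t_std}, \ref{t_low})
& $O\Big(\Big(\dfrac\chi\eps+\dfrac{\chi^2}{\sqrt\eps}\Big)\sqrt{\log(n+1)}\Big)$
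& $\Omega\Big(\dfrac\chi\eps+\dfrac{\chi^2}{\sqrt\eps\log^2\chi}\Big)$\\
\bottomrule
\end{tabular}
\end{center}

The algorithms take $R,r,\Delta$ as inputs. The lower bounds hold for all deterministic methods when $\chi\ge17$ and $\eps\le1/4$, in dimensions $m,n$ polynomial in $\chi/\eps$. In those dimensions the two columns agree up to logarithms.

This answers both questions. Acceleration is possible with purely local constants, even if $B$ is singular elsewhere in $S$. On the other hand, a varying denominator has a real price, also under the assumptions of \cite{nttk}. For $\eps\le\chi^{-2}$ it costs a factor $\chi$, up to logarithms. For example, at $\eps=\chi^{-2}$ the standard problem takes $\tilde\Theta(\chi^3)$ calls and the generalized problem takes $\tilde\Theta(\chi^4)$. Theorem \ref{t_sdp} shows that linear semidefinite programming without a given interior point obeys the same bounds as the generalized problem.

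The algorithms do not verify smoothness globally. They test it along the directions they use, and every failed test yields a step toward the minimizer. Several ingredients are borrowed. Normalizing by a matrix at a reference point comes from \cite{cfs,renegar}. Adding up matrices under a trace-power potential is a technique of matrix regret minimization \cite{alo}, and the two-level structure in Section \ref{s_std} resembles gradient sliding \cite{lan}. The lower bounds start from Nemirovsky's resisting-oracle method and a classical chain of linear equations. Their new part is a denominator that preconditions the chain near the minimizer but can only be discovered piece by piece.

\subsection{Paper organization and notation}

Section 2 fixes the model, and Section 3 collects the properties of $f$ that we need. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 treats semidefinite programs, and Section 7 concludes.

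$\Sn$ is the space of real symmetric matrices with the trace inner product. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Pi_S$ is the projection onto $S$. We write $X[\vv]=\vv^{\mathrm T}X\vv$, and $\pm X\preceq Y$ means that both $X\preceq Y$ and $-X\preceq Y$. The linear part of an affine map $F$ is $\dot F$, with adjoint $\dot F^*$. Constants in $O$ and $\Omega$ are absolute.

\section{Preliminaries}

\subsection{Problem setting}

\begin{assumption}\label{asm}
A point $\xin\in S$ and numbers $R\ge r>0$, $\Delta>0$ are given. Problem \eqref{p} has a minimizer $\x^*$, with finite value $f^*$, such that
\begin{itemize}
\item $\|\x^*-\xin\|\le R$;
\item $f(\y)\le f^*+\Delta$ for every $\y\in\R^m$ with $\|\y-\x^*\|\le r$.
\end{itemize}
\end{assumption}

If $S$ is compact and $B\succ0$ on $S$, such numbers exist by continuity. An \emph{$\eps$-solution} is a point $\x\in S$ with $f(\x)\le f^*+\eps\Delta$.

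\begin{definition}[First-order method]
An oracle call with query $(\x,Y)\in\R^m\times\Sn$ returns
\[
A(\x),\quad B(\x),\quad \dot A^*Y,\quad \dot B^*Y,\quad \Pi_S(\x).
\]
A deterministic first-order method knows $m,n,\xin,R,r,\Delta,\eps$. Its queries and its output are arbitrary functions of the earlier answers.
\end{definition}

Two calls suffice to compute all generalized eigenpairs at a point together with a subgradient, or with the gradient of any smoothing in \cite{nttk,nesterov}. Besides the calls, our methods use $O(1)$ eigendecompositions and matrix or vector operations per call. Arithmetic is exact.

Until the end of Section 4 we rescale $\x$ and $A$ so that
\[
r=\Delta=1,\qquad R=\chi.
\]
We put $d(\x)=\|\x-\x^*\|^2$ and $P_\lambda(\x)=\lambda B(\x)-A(\x)$. Thus $d(\xin)\le\chi^2$, and
\begin{equation}\label{level}
f(\x)\le\lambda\iff B(\x)\succ0\ \text{ and }\ P_\lambda(\x)\succeq0.
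\end{equation}

\begin{remark}
Let $P=P_{f^*}$ and $\|\h\|=s\le1/2$. Both $B$ and $P+B$ are positive semidefinite on the unit ball around $\x^*$. Hence $\pm\dot B(\h)\preceq sB(\x^*)$ and $\pm(\dot P+\dot B)(\h)\preceq s(P+B)(\x^*)$. It follows that
\[
P(\x^*+\h)\succeq-2sB(\x^*)\succeq-4sB(\x^*+\h).
\]
So $f(\x^*+\h)\le f^*+4s$, which gives the bound $O(\chi^2/\eps^2)$ for the subgradient method.
\end{remark}

\subsection{The accelerated iteration}

We use the iteration of Auslender and Teboulle \cite{at}, which has the same form as the one in \cite{nttk}. Let $\phi:\R^m\to\R\cup\{+\infty\}$ be convex and finite at $\x^*$. Given $\z\in S$ and $L>0$, put
\[
\alpha_i=\frac{i+1}{2L},\qquad W_i=\frac{i(i+1)}{4L},\qquad\theta_i=\frac{\alpha_i}{W_{i+1}}=\frac2{i+2}.
\]
Start from $\x^0=\z^0=\z$. As long as $\phi$ is differentiable at $\y^i$, set
\begin{equation}\label{agm}
\begin{aligned}
\y^i&=(1-\theta_i)\x^i+\theta_i\z^i,&
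\z^{i+1}&=\Pi_S\big(\z^i-\alpha_i\nabla\phi(\y^i)\big),\\
\x^{i+1}&=(1-\theta_i)\x^i+\theta_i\z^{i+1},&
\h^i&=\x^{i+1}-\y^i.
\end{aligned}
\end{equation}
The points $\x^i$ and $\y^i$ are convex combinations of $\z^0,\dots,\z^i\in S$. We recall the usual analysis, because it matters that smoothness is needed only along the steps $\h^i$.

\begin{lemma}\label{l_agm}
Every step satisfies $L\|\h^i\|^2\le-\ip{\nabla\phi(\y^i)}{\h^i}$. If
\begin{equation}\label{descent}
\phi(\x^{i+1})\le\phi(\y^i)+\ip{\nabla\phi(\y^i)}{\h^i}+\tfrac L2\|\h^i\|^2
\end{equation}
for all $i<k$, then
\begin{equation}\label{energy}
2W_k\big(\phi(\x^k)-\phi(\x^*)\big)+d(\z^k)\le d(\z).
\end{equation}
\end{lemma}

\begin{proof}
We have $\h^i=\theta_i(\z^{i+1}-\z^i)$ and $L\alpha_i\theta_i\le1$. The projection inequality $\|\z^{i+1}-\z^i\|^2\le-\alpha_i\ip{\nabla\phi(\y^i)}{\z^{i+1}-\z^i}$ gives the first claim.

Let $l\le\phi$ be the affine tangent at $\y^i$. The point $\z^{i+1}$ minimizes the strongly convex function $\alpha_il+\frac12\|\cdot-\z^i\|^2$ on $S$. Together with \eqref{descent}, this gives
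\begin{align*}
W_{i+1}\phi(\x^{i+1})&\le W_il(\x^i)+\alpha_il(\z^{i+1})+\tfrac12\|\z^{i+1}-\z^i\|^2\\
&\le W_i\phi(\x^i)+\alpha_i\phi(\x^*)+\tfrac12\big(d(\z^i)-d(\z^{i+1})\big).
\end{align*}
Summing over $i<k$ proves \eqref{energy}.
\end{proof}

\section{Local properties of the maximum generalized eigenvalue}

Assumption \ref{asm} is in force in this section and the next.

\subsection{Cuts and probes}

The first lemma is the fact behind the subgradient method.

\begin{lemma}\label{l_cut}
If $f(\y)>f^*+1$, then two calls produce a unit vector $\g(\y)$ with $\ip{\g(\y)}{\x^*-\y}\ge1$.
\end{lemma}

\begin{proof}
If $B(\y)\not\succ0$, take $\vv\ne\bm0$ with $B(\y)[\vv]\le0$ and put $l(\x)=B(\x)[\vv]$. Otherwise take a generalized eigenvector $\vv$ for $f(\y)$ and put $l(\x)=P_{f(\y)}(\x)[\vv]$. In both cases $l$ is affine, $l(\y)\le0$, and $l>0$ on the unit ball around $\x^*$. Hence $\nabla l\ne\bm0$. For $\g(\y)=\nabla l/\|\nabla l\|$, the claim follows from $l(\x^*-\g(\y))>l(\y)$.
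\end{proof}

\begin{definition}[Probe]
Fix a level $\lambda$. The \emph{probe} $(\y,\h)$ evaluates $f$ at the two points $\y\pm\h/(2\|\h\|)$, or at $\y$ if $\h=\bm0$. It \emph{passes} if the values are at most $\lambda+1$, and it \emph{fails} otherwise.
\end{definition}

Both outcomes are useful. Part (a) below is a one-direction version of an observation in \cite{renegar}.

\begin{lemma}\label{l_probe}
Let $\lambda\ge f^*$ and $P=P_\lambda$.
\begin{enumerate}
\item[(a)] If the probe $(\y,\h)$ passes, then $B(\y)\succ0$, $(P+B)(\y)\succeq0$, and
\[
\pm\dot B(\h)\preceq2\|\h\|B(\y),\qquad\pm(\dot P+\dot B)(\h)\preceq2\|\h\|(P+B)(\y).
\]
\item[(b)] If it fails, then $O(1)$ further calls produce $\y^+\in S$ with $d(\y^+)\le d(\y)-1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{level} at the probed points, because $B$ and $P+B$ are affine. In (b), some probed point $\y'$ has $f(\y')>f^*+1$. Since $\|\y'-\y\|\le1/2$, the vector $\g=\g(\y')$ satisfies $\ip{\g}{\x^*-\y}\ge1/2$. Then $\y^+=\Pi_S(\y+\g/2)$ has $d(\y^+)\le d(\y)-1/2+1/4$.
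\end{proof}

\subsection{Smooth convex surrogates}

The smoothing in \cite{nttk} is $\mu\log\sum_i\exp(\lambda_i(A(\x),B(\x))/\mu)$. Its quasiconvexity was left undecided there, and it can fail for every $\mu>0$.

\begin{example}
Take $A(\x)=\mu\diag(2x_1,2x_2)$ and $B(\x)=\diag(2x_1+x_2,x_1+2x_2)$. The sum of exponentials is $\mathrm e+1<3.8$ at $(1,0)$ and at $(0,1)$. At their midpoint it is $2\mathrm e^{2/3}>3.8$. By continuity, quasiconvexity also fails at nearby positive points.
\end{example}

We therefore keep the second matrix fixed while smoothing. For an affine $P$, a matrix $N\succ0$ and $\mu>0$, define
\begin{equation}\label{lse}
\phi_N(\x)=\mu\log\Big(1+\sum_{i=1}^n\exp\big(\lambda_i(-P(\x),N)/\mu\big)\Big).
\end{equation}
By \cite{nesterov}, the function $X\mapsto\mu\log\tr\exp(X/\mu)$ is smooth and convex, and its second derivative in a direction $E$ is at most $\|E\|^2/\mu$. Apply this to $\diag(0,-N^{-1/2}P(\x)N^{-1/2})$. We find that $\phi_N$ is convex and that, for all $\x$ and $s$,
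\begin{equation}\label{lse2}
\pm\dot P(\h)\preceq\beta N\quad\Longrightarrow\quad\frac{\mathrm d^2}{\mathrm ds^2}\phi_N(\x+s\h)\le\frac{\beta^2}\mu.
\end{equation}

The standard case needs a potential whose smoothness is measured relative to its own argument. With $p=\lceil\log(n+1)\rceil$, let
\[
\Psi(X)=\frac1p\log\tr X^{-p}\quad(X\succ0),\qquad\Psi(X)=+\infty\quad\text{otherwise}.
\]

\begin{lemma}\label{l_psi}
$\Psi$ is convex and nonincreasing in the semidefinite order. For $X\succ0$ we have $0\le\Psi(X)+\log\lambda_{\min}(X)\le1$. If $\pm E\preceq\beta X$, then the first derivative of $\Psi$ at $X$ in direction $E$ is at most $\beta$ in absolute value, and the second derivative is at most $(p+1)\beta^2$.
\end{lemma}

\begin{proof}
$\Psi$ is a symmetric, convex and nonincreasing function of the eigenvalues, so it is convex \cite{lewis} and nonincreasing. The two-sided bound follows from $n^{1/p}\le\mathrm e$.

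Put $\tilde E=X^{-1/2}EX^{-1/2}$, so that $\|\tilde E\|\le\beta$. The first two derivatives of $\tr X^{-p}$ in direction $E$ are
\[
-p\tr(X^{-p}\tilde E)\qquad\text{and}\qquad p\sum_{i=0}^p\tr\big(X^{-i}\tilde EX^{-(p-i)}\tilde E\big).
\]
In an eigenbasis of $X$, the weighted AM--GM inequality bounds each summand by $\tr(X^{-p}\tilde E^2)\le\beta^2\tr X^{-p}$. The claims follow by the chain rule and the concavity of the logarithm.
\end{proof}

\section{Accelerated smoothing methods}

\subsection{Reduction to a fixed level}

A \emph{level procedure} takes $\lambda\in\R$ and $\delta\in(0,1]$. Whenever $\lambda\ge f^*$, it returns $\x\in S$ with $f(\x)\le\lambda+\delta$ within a known budget of $C(\delta)$ calls. It is aborted if it exceeds the budget or meets an undefined step, which can happen only if $\lambda<f^*$.

\begin{lemma}\label{l_level}
Suppose that there is a level procedure with $C(\delta)=C_1/\delta+C_2/\sqrt\delta$, where $C_1\ge1$ and $C_2\ge0$. Then, for $\eps\in(0,1]$, an $\eps$-solution can be found in $O(\chi^2+C(\eps))$ calls.
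\end{lemma}

\begin{proof}
From $\xin$, take $\lfloor\chi^2\rfloor+1$ steps $\y\leftarrow\Pi_S(\y+\g(\y))$, stopping if the construction in Lemma \ref{l_cut} gives $\nabla l=\bm0$. A step from a point with $f(\y)>f^*+1$ is defined and lowers $d$ by at least $1$. So the best iterate $\hat\x$ has $f(\hat\x)-f^*\le1$.

Now suppose that $f(\hat\x)-f^*\le\eta\le1$. Run the procedure with $\lambda=f(\hat\x)-2\eta/3$ and $\delta=\eta/3$. If it returns a point of $S$ with value at most $\lambda+\delta$, replace $\hat\x$ by that point. Otherwise $\lambda<f^*$. In both cases $f(\hat\x)-f^*\le2\eta/3$ afterwards. Repeat until the bound is at most $\eps$. The costs form geometric series.
\end{proof}

\subsection{Generalized eigenvalues}\label{s_gen}

Given $\lambda$ and $\delta$, put $P=P_\lambda$ and
\[
\gamma=\frac\delta8,\qquad\mu=\frac\gamma{\log(n+1)},\qquad k=\Big\lceil\frac{3\sqrt{\log(n+1)}}\delta\Big\rceil,\qquad L=32\gamma k(k+1).
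\]
Then $L\ge4/\mu$ and $2W_k\gamma=1/64$. The procedure keeps a center $\z\in S$, initially $\xin$, and repeats the following round. If any probe fails, the round ends at once and the point $\z^+$ of Lemma \ref{l_probe}(b) becomes the center.
\begin{enumerate}
\item Probe $(\z,\bm0)$. Put $N=P(\z)+2B(\z)$ and $\phi=\phi_N$.
\item Perform $k$ steps of \eqref{agm} from $\z$, probing $(\z,\h^i)$ in each. Then probe $(\z,\x^k-\z)$.
\item If $\phi(\x^k)>2\gamma$, move the center to $\z^k$. Otherwise, if $\|\x^k-\z\|>1/4$, move it to $(\z+\x^k)/2$. Otherwise return $\x^k$.
\end{enumerate}

\begin{theorem}\label{t_gen}
Under Assumption \ref{asm}, for every $\eps\in(0,1]$, a deterministic first-order method finds an $\eps$-solution of \eqref{p} in
\[
O\Big(\frac{\chi^2}\eps\sqrt{\log(n+1)}\Big)
\]
oracle calls.
\end{theorem}

\begin{proof}
Let $\lambda\ge f^*$. We show that each round either returns a point of value at most $\lambda+\delta$, or lowers $d$ at the center by at least $1/128$. There are then at most $128\chi^2+1$ rounds of $O(k)$ calls each, and Lemma \ref{l_level} applies.

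A failed probe lowers $d$ by at least $1/4$, so assume that all probes pass. Then $N\succ0$. Subtracting and adding the inequalities of Lemma \ref{l_probe}(a) gives, for each probed direction $\h$,
\begin{equation}\label{norm}
\pm\dot P(\h)\preceq2\|\h\|N,\qquad\pm(\dot P+2\dot B)(\h)\preceq2\|\h\|N.
\end{equation}
By \eqref{lse2} and $L\ge4/\mu$, inequality \eqref{descent} holds in every step. Also $\phi\ge0$, and $\phi(\x^*)\le\gamma$ because $P(\x^*)\succeq0$.

If $\phi(\x^k)>2\gamma$, then \eqref{energy} gives $d(\z^k)\le d(\z)-1/64$.

In all cases \eqref{energy} gives $d(\z^i)\le d(\z)+1/64$ for $i\le k$. By convexity, $d(\x^k)\le d(\z)+1/64$. So if $\|\x^k-\z\|>1/4$, then
\[
d\Big(\frac{\z+\x^k}2\Big)=\frac{d(\z)+d(\x^k)}2-\frac{\|\x^k-\z\|^2}4\le d(\z)+\frac1{128}-\frac1{64}.
\]

Finally, suppose that $\x^k$ is returned. The last probe gives $B(\x^k)\succeq B(\z)/2\succ0$ and, by \eqref{norm}, $(P+2B)(\x^k)\succeq N/2$. Since $\phi(\x^k)\le2\gamma$,
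\[
P(\x^k)\succeq-2\gamma N\succeq-4\gamma(P+2B)(\x^k).
\]
Hence $f(\x^k)\le\lambda+8\gamma/(1+4\gamma)\le\lambda+\delta$.
\end{proof}

\subsection{Standard eigenvalues}\label{s_std}

The method above discards up to $k$ steps whenever a probe fails. If $B\equiv I$, we can store the work in a running sum of matrices, so that a failure costs less. Given $\lambda$ and $\delta$, put $P=P_\lambda$ and
\[
W=\min\{\chi^2,1/\delta\},\qquad L=16(p+1),\qquad k=\lceil2\sqrt{LW}\rceil,\qquad J=\lceil15/\delta\rceil.
\]
Then $W_k\ge W\ge1$. The procedure keeps a center $\z$, initially $\xin$, and a list of accepted points, initially empty. Let $X$ be $15I$ plus the sum of $P(\x)$ over the list. One round is as follows.
\begin{enumerate}
\item Start \eqref{agm} from $\z$ with $\phi(\x)=\Psi(X+P(\x))-\Psi(X)$. In step $i$, probe $(\y^i,\bm0)$ before computing the gradient, and probe $(\y^i,\h^i)$ afterwards. Stop at the first of these events:
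\begin{enumerate}
\item a probe fails: move the center to $(\y^i)^+$ and accept nothing;
\item $\phi(\x^{i+1})\le0$: accept $\x^{i+1}$ and keep the center;
\item $k$ steps are complete: accept $\x^k$ and move the center to $\z^k$.
\end{enumerate}
\item Update $X$. If the list has $J$ points, return their mean. Otherwise, if $\Psi(X)>\Psi(15I)+1$, empty the list and reset $X$ to $15I$.
\end{enumerate}

\begin{theorem}\label{t_std}
Under Assumption \ref{asm} with $B\equiv I$, for every $\eps\in(0,1]$, a deterministic first-order method finds an $\eps$-solution in
\[
O\Big(\Big(\frac\chi\eps+\frac{\chi^2}{\sqrt\eps}\Big)\sqrt{\log(n+1)}\Big)
\]
oracle calls.
\end{theorem}

\begin{proof}
Let $\lambda\ge f^*$. Each round starts with $\Psi(X)\le\Psi(15I)+1$. By Lemma \ref{l_psi}, $X\succeq15\mathrm e^{-2}I\succeq2I$. Also $\phi(\x^*)\le0$, since $P(\x^*)\succeq0$.

We first verify \eqref{descent} in a step whose probes pass. The first probe gives $I+P(\y^i)\succeq0$. Thus $V:=X+P(\y^i)\succ0$, and the gradient exists. The second probe gives
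\[
\pm\dot P(\h^i)\preceq2\|\h^i\|\big(I+P(\y^i)\big)\preceq2\|\h^i\|V.
\]
Lemmas \ref{l_agm} and \ref{l_psi} now yield $L\|\h^i\|^2\le2\|\h^i\|$, so $\|\h^i\|\le1/4$. For $s\in[0,1]$ it follows that $V+s\dot P(\h^i)\succeq V/2$, and hence
\[
\pm\dot P(\h^i)\preceq4\|\h^i\|\big(V+s\dot P(\h^i)\big).
\]
By Lemma \ref{l_psi}, the second derivative of $\phi$ along the step is at most $L\|\h^i\|^2$. This proves \eqref{descent}. In particular, $X$ remains positive definite when a point is accepted.

Next we follow the center. If step $i$ is reached, then $\phi(\x^j)>0\ge\phi(\x^*)$ for $1\le j\le i$. By \eqref{energy}, $d(\z^j)\le d(\z)$ for $j\le i$, and so $d(\y^i)\le d(\z)$. Event (a) therefore lowers $d$ at the center by at least $1/4$. Event (b) changes neither the center nor increases $\Psi(X)$. Event (c) increases $\Psi(X)$ by $\phi(\x^k)>0$, and by \eqref{energy} it lowers $d$ by at least $2W\phi(\x^k)$.

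Consequently, event (a) occurs at most $4\chi^2$ times. Each reset is preceded by a decrease of at least $2W$ in $d$ since the list was last empty, so there are at most $\chi^2/(2W)$ resets. The procedure thus stops after at most $4\chi^2+J(1+\chi^2/(2W))$ rounds. The number of calls is
\[
O\Big(\sqrt{pW}\Big(\chi^2+\frac{\chi^2}{\delta W}\Big)\Big)=O\Big(\sqrt p\Big(\frac\chi\delta+\frac{\chi^2}{\sqrt\delta}\Big)\Big).
\]
The returned mean $\bar\x\in S$ satisfies $15I+JP(\bar\x)=X\succ0$, so $f(\bar\x)\le\lambda+\delta$. Lemma \ref{l_level} completes the proof.
\end{proof}

\section{Lower bounds}

In the instances below, $A$ encodes a chain of $K=T\ell$ linear equations, of which a method can discover only one per call. Measured against $B(\x^*)$, this chain is about as well conditioned as one of length $\ell$. We need $B$ to have two further properties. It must change by at most a constant factor on a ball around $\x^*$ whose radius is almost constant. It must also reveal nothing about the undiscovered part of the chain.

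\subsection{A family of instances}

Fix integers $q,\ell\ge1$, and put
\[
T=2^{q-1},\quad K=T\ell,\quad m=3K,\quad n=(4K)^8,\quad R_0=\sqrt{2T},\quad r_0=\frac1{12q}.
\]
An instance is specified by the following data:
\begin{itemize}
\item coordinate unit vectors $\ee_1,\dots,\ee_T\in\R^n$ and coordinate subspaces $U_1,\dots,U_T$ of dimension $2K$, all mutually orthogonal;
\item orthonormal vectors $\uu_1,\dots,\uu_K$, with $\uu_j\in U_t$ for $(t-1)\ell<j\le t\ell$;
\item orthonormal vectors $\ww_1,\dots,\ww_K,\ww'_2,\dots,\ww'_T\in\R^m$;
\item matrices $Z_2,\dots,Z_T\in\Sn$ with $\|Z_t\|\le1/(18K^2)$.
\end{itemize}
For $\x\in\R^m$ write $\xi_j=\sqrt\ell\,\ip{\ww_j}{\x}$ and $\beta_t=\ip{\ww'_t}{\x}$. Let
\[
\x^*=\ell^{-1/2}\sum_j\ww_j+\sum_t\ww'_t.
\]
At $\x^*$ all $\xi_j$ and $\beta_t$ equal $1$, and $\|\x^*\|^2=2T-1$.

For $\vv\in\R^n$ write $a_t=\ip{\ee_t}{\vv}$ and $\sigma_j=\ip{\uu_j}{\vv}$, with $a_{T+1}=\sigma_{K+1}=0$. Let $\bs_t$ be the component of $\vv$ in $U_t$, and put
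\[
\bar\uu_t=\ell^{-1/2}\sum_{(t-1)\ell<j\le t\ell}\uu_j,\qquad\bb_t=\bs_t-a_{t+1}\bar\uu_t,\qquad D=\sum_{t=1}^T\|\bb_t\|^2.
\]

We also use a graph on $\{1,\dots,T+1\}$ and its energy:
\[
\mathcal E=\{(i,i+2^b):0\le b<q,\ 1\le i\le T,\ 2^b\mid i-1\},\qquad
H=H(a_1,\dots,a_T)=\sum_{(i,j)\in\mathcal E}(a_i-a_j)^2.
\]
The graph consists of $q$ directed paths from $1$ to $T+1$. Each vertex $2,\dots,T$ therefore has equal in-degree and out-degree, at most $q$. If we always follow the longest outgoing edge, the edge lengths strictly increase, so every vertex reaches $T+1$ in at most $q$ edges. Moreover $(1,T+1)\in\mathcal E$. As in the Rademacher--Menshov inequality, Cauchy--Schwarz gives
\begin{equation}\label{rm}
\max_ta_t^2\le qH,\qquad a_1^2\le H.
\end{equation}

Define symmetric matrices through their quadratic forms:
\begin{align*}
A(\x)[\vv]&=2a_1\Big(\sigma_1-\sum_{j=1}^K\xi_j(\sigma_j-\sigma_{j+1})\Big)=2a_1\sum_{j=1}^K(1-\xi_j)(\sigma_j-\sigma_{j+1}),\\
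G_1[\vv]&=qa_1^2+\|\bs_1\|^2,\\
G_t[\vv]&=2a_t\sum_{i:(i,t)\in\mathcal E}(a_t-a_i)+\|\bs_t\|^2+a_t^2-2a_t\ip{\bar\uu_{t-1}}{\bs_{t-1}}\qquad(2\le t\le T).
\end{align*}
Finally, set $Q=G_1+\dots+G_T$ and
\begin{gather*}
B(\x)=G_1+\frac I{3T}+\sum_{t=2}^T\beta_t(G_t-Z_t),\\
S_0=\{\x:\|\x\|\le R_0,\ 1\ge\beta_2\ge\dots\ge\beta_T\ge0\}.
\end{gather*}
The set $S_0$ is compact and convex, and it contains $\bm0$ and $\x^*$. The next lemma is the key estimate.

\begin{lemma}\label{l_key}
All partial sums $G_1+\dots+G_t$ are positive semidefinite, $Q[\vv]=H+D$, and
\[
\Big(\sum_{t=2}^TG_t[\vv]^2\Big)^{1/2}\le6q\,Q[\vv].
\]
\end{lemma}

\begin{proof}
We claim that
\[
(G_1+\dots+G_t)[\vv]=H(a_1,\dots,a_t,0,\dots,0)+\sum_{i<t}\|\bb_i\|^2+\|\bs_t\|^2.
\]
This holds for $t=1$. In passing from $t-1$ to $t$, each incoming edge $(i,t)$ adds $a_t^2-2a_ia_t$ to the energy, and each outgoing edge adds $a_t^2$. The degrees are equal, so the total is the first term of $G_t[\vv]$. The other terms agree because
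\[
\|\bb_{t-1}\|^2=\|\bs_{t-1}\|^2-2a_t\ip{\bar\uu_{t-1}}{\bs_{t-1}}+a_t^2.
\]
This proves the claim. The first two assertions follow, since $\bb_T=\bs_T$.

Put $\rho_t=a_{t+1}\ip{\bar\uu_t}{\bb_t}$. Substituting $\bs_t=\bb_t+a_{t+1}\bar\uu_t$ gives, for $t\ge2$,
\[
G_t[\vv]=2a_t\sum_{i:(i,t)\in\mathcal E}(a_t-a_i)+(a_{t+1}^2-a_t^2)+2(\rho_t-\rho_{t-1})+\|\bb_t\|^2.
\]
Let $\bar a=\max_t|a_t|$. As sequences in $t$, the four terms have Euclidean norms at most $2\bar a\sqrt{qH}$, $2\bar a\sqrt H$, $4\bar a\sqrt D$ and $D$. By \eqref{rm}, the sum of these numbers is at most
\[
2qH+2\sqrt q\,H+2\sqrt q\,(H+D)+D\le6q(H+D).\qedhere
\]
\end{proof}

\begin{lemma}\label{l_inst}
Every instance has the following properties.
\begin{enumerate}
\item[(a)] $B(\x)\succ0$ on $S_0$.
\item[(b)] If $\|\x-\x^*\|\le r_0$, then $B(\x)\succ Q/2$ and
\[
|A(\x)[\vv]|\le\frac{\sqrt{5\ell}}{6q}\,|a_1|\sqrt{Q[\vv]}\le\frac{\sqrt{5\ell}}{6q}\,Q[\vv].
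\]
\item[(c)] The vector $\bar\vv=\sum_t(\ee_t+\bar\uu_t)$ satisfies $\|\bar\vv\|^2=2T$, $G_1[\bar\vv]=q+1$, and $G_t[\bar\vv]=0$ for $t\ge2$. If $\|\x\|\le R_0$ and $\xi_K=0$, then
\[
A(\x)[\bar\vv]=2/\sqrt\ell,\qquad B(\x)[\bar\vv]\le q+2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All points considered have $\|\x\|\le3\sqrt T$, so $\sum_{t\ge2}|\beta_t|\le3T$. The bound on $Z_t$ then gives
\begin{equation}\label{rem}
B(\x)=G_1+\sum_{t\ge2}\beta_tG_t+\Gamma(\x),\qquad\frac I{6T}\preceq\Gamma(\x)\preceq\frac I{2T}.
\end{equation}

(a) On $S_0$, the matrix $G_1+\sum_{t\ge2}\beta_tG_t$ is a convex combination of the partial sums in Lemma \ref{l_key}.

(b) By Lemma \ref{l_key} and Cauchy--Schwarz, $\pm\sum_{t\ge2}(\beta_t-1)G_t\preceq6qr_0Q=Q/2$. Hence $B(\x)\succ Q/2$. For $\uu_j\in U_t$ we have $\sigma_j=a_{t+1}/\sqrt\ell+\ip{\uu_j}{\bb_t}$. Therefore
\[
\Big(\sum_j(\sigma_j-\sigma_{j+1})^2\Big)^{1/2}\le\sqrt{H/\ell}+2\sqrt D\le\sqrt{5Q[\vv]}.
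\]
Combine this with $\sum_j(1-\xi_j)^2\le\ell r_0^2$ and \eqref{rm}.

(c) For $\vv=\bar\vv$ we have $a_t=1$ and $\bs_t=\bar\uu_t$ for $t\le T$, and $\sigma_j=\ell^{-1/2}$ for $j\le K$. Insert these values in the definitions and use \eqref{rem}.
\end{proof}

\subsection{A resisting oracle}

\begin{lemma}\label{l_res}
Let $S$ be either $S_0$ or the ball $\{\|\x\|\le R_0\}$. Fix $\ee_1$, $U_1$ and $\uu_1$. For every deterministic method making fewer than $K$ calls, the remaining data can be chosen so that its output satisfies $\xi_K=0$.
\end{lemma}

\begin{proof}
After adding dummy calls, we may regard the output as the point of the $K$-th query. On receiving the $j$-th query $(\x^j,Y^j)$, we make three choices.
\begin{enumerate}
\item Choose $\ww_j$ orthogonal to $\x^1,\dots,\x^j$ and to all earlier vectors $\ww_i,\ww'_t$. This is possible because $m=3K$.
\item If $j=(t-1)\ell$ with $2\le t\le T$, choose $\ww'_t$ in the same way, and choose $\ee_t,U_t,Z_t$ as described below.
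\item If $j<K$, choose $\uu_{j+1}$ in its subspace $U_t$, orthogonal to $Y^1\ee_1,\dots,Y^j\ee_1$ and to the earlier $\uu_i\in U_t$. These are fewer than $2K$ linear conditions.
\end{enumerate}

In step 2, take an orthonormal basis of $\mathcal Y=\operatorname{span}\{Y^1,\dots,Y^j\}$. Define the weight of a coordinate of $\R^n$ as the sum, over this basis, of the squared norms of the corresponding rows. The total weight is at most $K$, and at least $n/2$ coordinates are still unused. So the $2K+1$ lightest unused coordinates have total weight at most $6K^2/n$. Use them for $\ee_t$ and $U_t$.

Since $\uu_1,\dots,\uu_j$ are already fixed, this determines $G_t$. Every nonzero entry of $G_t$ lies in one of the new rows or columns, and
\[
\|G_t\|_F^2\le2K+(2q+1)^2+2q+2\le15K^2.
\]
Let $Z_t$ be the orthogonal projection of $G_t$ onto $\mathcal Y$. By Cauchy--Schwarz,
\[
\|Z_t\|_F^2\le15K^2\cdot2\cdot\frac{6K^2}n\le\frac1{(18K^2)^2},
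\]
as required.

It remains to check that the answer to call $j$ does not depend on later choices. The constant terms $A(\bm0)$ and $B(\bm0)$ are fixed from the start. The coefficient matrices that belong to the vectors $\ww_i,\ww'_t$ chosen so far are also fixed. All later vectors $\ww_i,\ww'_t$ are orthogonal to $\x^j$, so $A(\x^j)$ and $B(\x^j)$ are determined.

For $i>j$, the coefficient of $\xi_i$ in $A$ has inner product $-2\ip{Y^j\ee_1}{\uu_i-\uu_{i+1}}=0$ with $Y^j$, where $\uu_{K+1}=\bm0$. Every later matrix $G_t-Z_t$ is orthogonal to $Y^j$ by construction. Hence $\dot A^*Y^j$ and $\dot B^*Y^j$ are determined.

The projection onto the ball does not depend on the data. For $S_0$, let $\ww'_2,\dots,\ww'_t$ be the vectors chosen so far, and put
\[
S'=\{\x:\|\x\|\le R_0,\ 1\ge\beta_2\ge\dots\ge\beta_t\ge0\}\supseteq S_0.
\]
Orthogonal projection onto $\operatorname{span}\{\x^j,\ww'_2,\dots,\ww'_t\}$ maps $S'$ into itself and does not increase the distance to $\x^j$. So $\Pi_{S'}(\x^j)$ lies in this span. All later coordinates $\beta_i$ vanish there. Thus $\Pi_{S'}(\x^j)$ belongs to $S_0$ and equals $\Pi_{S_0}(\x^j)$.

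Finally, $\ww_K$ is orthogonal to the output $\x^K$.
\end{proof}

\subsection{Complexity bounds}

\begin{theorem}\label{t_low}
Let $\chi\ge17$ and $0<\eps\le1/4$. On instances satisfying Assumption \ref{asm} with $R/r=\chi$ and with $m,n$ bounded by a fixed polynomial in $\chi/\eps$, every deterministic first-order method needs the following numbers of calls, in the worst case, to find an $\eps$-solution.
\begin{enumerate}
\item[(i)] For generalized eigenvalues,
\[
\Omega\Big(\frac{\chi^2}{\eps\log^2\chi}\Big).
\]
This holds for instances with $S$ compact and $B\succ0$ on $S$. It also holds with $S$ a known ball, if $f$ may take the value $+\infty$ on $S$.
\item[(ii)] For $B\equiv I$ and $S$ a known ball,
\[
\Omega\Big(\frac\chi\eps+\frac{\chi^2}{\sqrt\eps\log^2\chi}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take the largest $q$ with $R_0/r_0=12q\sqrt{2T}\le\chi$. It exists because $12\sqrt2<17$, and it gives $T=\Omega(\chi^2/\log^2\chi)$. Put $\xin=\bm0$, $r=r_0$ and $R=\chi r_0\ge R_0$. In each case below, we consider a method that makes fewer than $K=T\ell$ calls and outputs a point of $S$. We choose the data by Lemma \ref{l_res}, so that Lemma \ref{l_inst}(c) applies to the output.

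(i) Let $\ell=\lfloor1/(4\eps)\rfloor$, and let $S$ be $S_0$ or the ball. Recall that $B\succ0$ on $S_0$. Since $A(\x)[\ee_1]=0$, we have $f\ge0$. Since $A(\x^*)=0$, the point $\x^*$ is a minimizer and $f^*=0$. By Lemma \ref{l_inst}(b), Assumption \ref{asm} holds with $\Delta=\sqrt\ell/q$. At the output,
\[
f\ge\frac2{\sqrt\ell\,(q+2)}\ge\frac{2\Delta}{3\ell}>\eps\Delta.
\]

(ii) It suffices to prove each term separately. Let $S$ be the ball. For the second term, put $\ell=\lfloor\eps^{-1/2}\rfloor$ and
\[
\tau=\frac1{\sqrt\ell\,(q+2)},\qquad N=\ee_1\ee_1^{\mathrm T}+\frac I{2T},\qquad\hat A=\diag\big(0,\,N^{-1/2}(A-\tau B)N^{-1/2}\big).
\]
The matrix $N$ is fixed in advance, so a call for $(\hat A,I)$ is simulated by one call for $(A,B)$. The objective is $\hat f=\max\{0,\lambda_1(A-\tau B,N)\}$, and $\hat f(\x^*)=0$. If $\|\x-\x^*\|\le r_0$, then Lemma \ref{l_inst}(b) gives
\[
(A-\tau B)(\x)[\vv]\le\frac{\sqrt{5\ell}}{6q}|a_1|\sqrt{Q[\vv]}-\frac\tau2Q[\vv]\le\frac{5\ell}{72q^2\tau}\,a_1^2\le\frac{\ell^{3/2}}4N[\vv].
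\]
So we may take $\Delta=\ell^{3/2}/4$. Since $N[\bar\vv]=2$, the output has
\[
\hat f\ge\frac1{2\sqrt\ell}=\frac{2\Delta}{\ell^2}>\eps\Delta.
\]

The first term is the classical bound. Now take $q=T=1$, $\ell=\lfloor\chi/(3\eps)\rfloor$, $R=\sqrt2$, $r=R/\chi$, and the pair $(A,I)$. Again $f^*=f(\x^*)=0$. The definition of $A$ gives $\|A(\x)\|\le2\sqrt\ell\,\|\x-\x^*\|$, so we may take $\Delta=2\sqrt{2\ell}/\chi$. The output has value at least $A(\x)[\bar\vv]/\|\bar\vv\|^2=1/\sqrt\ell>\eps\Delta$.
\end{proof}

After a translation, $S_0$ lies in the positive orthant. Part (i) therefore applies to the problem class of \cite[Assumption 1]{nttk}.

\begin{remark}
Take $\ell=1$ in the construction of $\hat A$. The solution set of $\hat A(\x)\preceq\Delta I$ contains a ball of radius $r$, but a deterministic method needs $\Omega(\chi^2/\log^2\chi)$ calls to find a solution in $S$. So the perceptron bound $O(\chi^2)$ is nearly optimal for matrix inequalities in this model. For normalized linear inequalities, in contrast, smoothing gives a quadratic speed-up \cite{sp}.
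\end{remark}

\section{Application: linear semidefinite programming}

Let $F:\R^m\to\Sn$ be affine, and consider
\begin{equation}\label{sdp}
\underset{\x\in S}{\mathrm{Minimize}}\ \ \ip{\bm c}{\x}\quad\text{subject to}\quad F(\x)\succeq0.
\end{equation}
The vector $\bm c$ is known, and a call returns $F(\x)$, $\dot F^*Y$ and $\Pi_S(\x)$. We assume that a minimizer $\x^*$, with value $f^*$, and an unknown point $\x^\circ\in S$ both lie within distance $R$ of $\xin\in S$. We also assume that
\[
F(\y)\succ0\quad\text{and}\quad\ip{\bm c}{\y}\le f^*+\Delta\qquad\text{whenever }\|\y-\x^\circ\|\le r.
\]
As before, $R\ge r$ and $\Delta$ are known, and $\chi=R/r$.

\begin{theorem}\label{t_sdp}
Under these assumptions, for $\eps\in(0,1]$, a deterministic method finds a feasible point of \eqref{sdp} with value at most $f^*+\eps\Delta$ in $O(\chi^2\eps^{-1}\sqrt{\log(n+1)})$ calls. For $\chi\ge17$ and $\eps\le1/4$, every deterministic method needs $\Omega(\chi^2/(\eps\log^2\chi))$ calls in the worst case, with $S$ known and $m,n$ polynomial in $\chi/\eps$.
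\end{theorem}

\begin{proof}
\emph{Upper bound.} Normalize $r=\Delta=1$. For cuts and probes, let $f(\x)=\ip{\bm c}{\x}$ if $F(\x)\succ0$, and $f(\x)=+\infty$ otherwise. Lemmas \ref{l_cut} and \ref{l_probe}(b) hold with $\x^\circ$ in place of $\x^*$. In the proof of Lemma \ref{l_cut}, use $l(\x)=F(\x)[\vv]$ if $F(\y)\not\succ0$, and $l(\x)=\ip{\bm c}{\y-\x}$ otherwise.

For a level $\lambda\ge f^*$, put $P(\x)=\diag(\lambda-\ip{\bm c}{\x},F(\x))$ and $B=\diag(1,0)$. Run the rounds of Section \ref{s_gen}, with $n+1$ in place of $n$, using two centers that both start at $\xin$. All probes are made at the first center $\z^\circ$, and $N=P(\z^\circ)+2B$. Iteration \eqref{agm} starts at the second center $\z$.

A failed probe moves only $\z^\circ$, and this happens at most $4\chi^2$ times. If all probes pass, then $N\succ0$ and $\pm\dot P(\h^i)\preceq2\|\h^i\|N$, so \eqref{energy} holds. If $\phi(\x^k)>2\gamma$, move $\z$ to $\z^k$. This happens at most $64\chi^2$ times. Otherwise return
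\[
\hat\x=\frac{\x^k+2\gamma\z^\circ}{1+2\gamma}\in S.
\]
From $P(\x^k)\succeq-2\gamma N$ we get $(1+2\gamma)P(\hat\x)\succeq-4\gamma B$. So $\hat\x$ is feasible and has value at most $\lambda+\delta$. The proof of Lemma \ref{l_level}, applied to objective values of feasible points, gives the upper bound.

\emph{Lower bound.} Choose $q,\ell,r,R$ as in Theorem \ref{t_low}(i), and start at the origin. Add a scalar variable $\beta_1$, and minimize it over $S=\{\|\x\|\le R_0\}\times[0,1]$ subject to
\[
F(\x,\beta_1):=(\beta_1-1)B(\bm0)+B(\x)-\frac q{\sqrt\ell}A(\x)\succeq0.
\]
A call for $F$ is simulated by one call for $(A,B)$. The optimal value is $0$, because $F=0$ at $(\ell^{-1/2}\sum_j\ww_j,0)$.

As the interior point, take the vector $\x^*$ of Section 5 together with $\beta_1=1$. Its norm is $R_0$. By \eqref{rm}, $G_1[\vv]\le qa_1^2+2a_2^2+2\|\bb_1\|^2\le3qQ[\vv]$. Lemma \ref{l_key} then gives $(\sum_{t\ge1}G_t[\vv]^2)^{1/2}\le7qQ[\vv]$. Within distance $r_0$ of the interior point, \eqref{rem} and Lemma \ref{l_inst}(b) yield
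\[
F\succeq\Big(1-\frac7{12}-\frac{\sqrt5}6\Big)Q+\Big(\frac1{6T}-\frac1{36T}\Big)I\succ0.
\]
So the assumptions hold with $\Delta=2$.

By Lemma \ref{l_res}, a method with fewer than $K$ calls can be forced to output a point with $\xi_K=0$. On $S$ we have $|\sum_{t\ge2}\beta_tZ_t[\bar\vv]|\le3T\cdot2T/(18K^2)\le1/(3\ell)$. If the output is feasible, Lemma \ref{l_inst}(c) therefore gives
\[
0\le F(\x,\beta_1)[\bar\vv]\le(q+2)\beta_1+\frac1{3\ell}-\frac{2q}\ell.
\]
Hence $\beta_1\ge5/(9\ell)>\eps\Delta$.
\end{proof}

\section{Conclusion}

A bound on the objective near one minimizer is enough to minimize the maximum generalized eigenvalue at the rate $O(1/k)$. In high dimension, the resulting complexity is optimal among deterministic first-order methods up to logarithmic factors. It is strictly larger than that of the standard eigenvalue problem and equal, up to logarithms, to that of semidefinite programming without a given interior point. Since the latter problem is convex, this suggests that the extra cost comes from the lack of a fixed normalizing matrix and not from nonconvexity.

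Several questions remain. The lower bounds do not cover randomized methods, or dimensions that are small compared with the number of calls. Our algorithms need $R,r,\Delta$ and use restarts, so the convergence of the unmodified accelerated heuristic of \cite{nttk} is not settled here. Finally, Assumption \ref{asm} requires $B\succ0$ near the minimizer. For a truss with very thin bars, $r$ may be as small as their areas, and optimal designs with a singular mass matrix are not covered.

\end{document}
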